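\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mass}{mass}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}
\newtheorem*{hyp*}{Hypothesis}

\begin{document}
\title{Optimal Pruning and the Complexity of Maximizing Trajectory Information with a Mobile Linear Gaussian Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-myopic planners for a mobile sensor search a tree of Kalman covariance matrices and discard most of its nodes. We determine how many nodes must be kept when the model is linear Gaussian, the sensor has $q$ controls, and the objective is the mutual information between the measurements and the trajectory of an $n$-dimensional target. Consider deterministic pruning rules that keep $K$ nodes per sensor state and do not inspect future observation models. Their best worst-case loss per step is finite if and only if $K\ge2^n$. For fixed $q$ and $n\ll\log K\ll n^2$, it equals $(1+o(1))\,n/(2\log_qK)$ bits. For every integer $k\ge1$, we give a rule that loses at most $(\log q)/(2k)$ nats per step and keeps at most $(1+k/n)^{3n^2}$ nodes per state, with no assumption on stability, process noise or conditioning. For fixed $q$ and $n\ge2$, this exponent is optimal among such rules up to a constant factor. Under the randomized Gap Exponential Time Hypothesis and for $n\ge8$, it is optimal in the same sense for the running time of any algorithm. For targets of fixed dimension without process noise, the rule also finds near-optimal team plans in time polynomial in the number of robots.
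\end{abstract}

\section{Introduction}
A robot that maps a field or follows a target must decide where to measure next. Each move restricts the measurements available later, and each measurement changes the value of those that follow. Under linear Gaussian assumptions, the whole path can be chosen off-line \cite{MPD,ALDP}, but there are exponentially many paths to compare.

Atanasov, Le Ny, Daniilidis and Pappas \cite{ALDP} addressed this difficulty with \emph{reduced value iteration} (RVI). Adapting a test of Vitus et al.\ \cite{Vitus}, RVI discards a path when its covariance nearly dominates a convex combination of other covariances at the same or a nearby sensor state. Their goal was a controllable trade-off between computation and optimality. Their analysis bounds the error, but does not bound the number of surviving nodes in terms of it. The error bound also depends on the smallest eigenvalue of the process noise, and is infinite for a static map. Later work added coordinate descent over robots \cite{ALDP15} and anytime operation \cite{Anytime}. A basic question remained: how many nodes, and how much time, does a given accuracy require?

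Other approaches give partial answers. Without motion constraints, maximizing information about the target trajectory is NP-hard, and a greedy schedule obtains half of the optimum \cite{TJP}. Recursive greedy search handles path constraints with a logarithmic factor in quasi-polynomial time \cite{CP}. Convex relaxations give instance-dependent certificates \cite{Ott}. For a static target, $m$ candidate measurements and a matroid constraint, there is an approximation scheme with running time $m^{O(n\log n/\epsilon^2)}$ \cite{BLS}. In switched optimal control, approximation theory limits the accuracy of pruned families of quadratic forms in fixed dimension \cite{GMQ}. We know of no earlier matching bounds for sensor planning in terms of dimension and accuracy together.

This paper provides such bounds for the additive loss in trajectory information. This objective coincides with that of \cite{ALDP} for static targets, including their gas mapping problem. We give a pruning rule whose error and list size depend on no numerical parameter of the model. For rules that do not inspect future observation models, we find the exact list size at which such a guarantee becomes possible. We also find their asymptotically exact error when $n\ll\log K\ll n^2$. Finally, under the randomized Gap Exponential Time Hypothesis (Gap-ETH) and for $n\ge8$, we show that a loss of $(\log q)/(2k)$ per step costs time
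\[
\exp\Theta\bigl(n^2\log(1+k/n)\bigr),
\]
up to polynomial factors, whatever algorithm is used. This is $2^{\Theta(nk)}$ for $k\le n$ and $(k/n)^{\Theta(n^2)}$ for $k\ge2n$. For the terminal objective of \cite{ALDP} with process noise, we show that no comparable pruning guarantee exists.

The main idea is to preserve a power sum over \emph{all} paths instead of protecting the best one. A discarded node passes its weight to the surviving nodes, and the power sum is unchanged for every possible future. Several ingredients have precedents. Power sums approximate maxima in \cite{Barvinok} and joint spectral radii in \cite{BN}. Moment-preserving elimination of particles is known as recombination \cite{LL}. Exterior algebra is used to prune dynamic programs in \cite{FLPS}, and spectral spanners give core-sets for determinants in \cite{IMOR}. The linear structure behind the Riccati map is classical \cite{Bougerol}. Our sharp constant relies on spectral sparsification \cite{BSS,dCSHS}.

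Section \ref{sec:problem} states the problem. Section \ref{sec:algorithm} develops the reductions and the algorithm, and Section \ref{sec:lower} shows that they are optimal. Section \ref{sec:teams} applies them to robot teams. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
\subsection{Sensor and target models}
The sensor state $x_t$ lies in a finite set $\mathcal X$, such as a roadmap or a state lattice. The control set $\mathcal U$ has $q\ge2$ elements, and the target state is $y_t\in\mathbb R^n$. The model is
\begin{align*}
x_{t+1}&=f(x_t,u_t),\\
y_{t+1}&=A_ty_t+w_t,& w_t&\sim\mathcal N(0,W_t),\\
z_t&=H(x_t)y_t+v_t,& v_t&\sim\mathcal N(0,V(x_t)).
\end{align*}
The initial sensor state $x_0$ is known, and $y_1$ is Gaussian with covariance $\Sigma_0$. The noises and $y_1$ are independent. We require $V(x)\succ0$, but $A_t$, $W_t$ and $\Sigma_0$ may be singular. Put $M(x)=H(x)^\top V(x)^{-1}H(x)$. The covariance of $y_{t+1}$ given $z_{1:t}$ is $\Sigma_t=\rho_{t,x_t}(\Sigma_{t-1})$, where
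\[
\rho_{t,x}(\Sigma)=A_t\Sigma(I+M(x)\Sigma)^{-1}A_t^\top+W_t.
\]

\begin{problem*}[Trajectory information]
Choose $\sigma\in\mathcal U^T$ to maximize
\begin{equation}\label{eq:J}
\begin{split}
J(\sigma)&:=\mathbb I(y_{1:T};z_{1:T})\\
&=\frac12\sum_{t=1}^T\log\det\bigl(I+M(x_t)\Sigma_{t-1}\bigr).
\end{split}
\end{equation}
\end{problem*}

Write $J^*$ for the optimum and call $J^*-J(\sigma)$ the \emph{loss} of $\sigma$. Equation \eqref{eq:J} is the entropy chain rule for the Kalman innovations. The same rule shows that a feedback policy collects the expectation of $J$ over its realized paths, so feedback cannot exceed $J^*$.

\textit{Remark:} Maximizing \eqref{eq:J} is the batch estimation criterion of \cite{TJP}. If every $W_t$ is zero and every $A_t$ is invertible, then $y_{T+1}$ determines the trajectory. In that case $J$ equals the terminal objective $\mathbb I(y_{T+1};z_{1:T})$ of \cite{ALDP}.

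\subsection{Notation}
Logarithms without a subscript are natural. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For an integer $k\ge1$ and $d=n(n+1)/2$, define
\begin{align*}
N(n,k)&:=\min\left\{4^{nk},\binom{nk+d}{d}\right\},\\
E(n,k)&:=n^2\log(1+k/n).
\end{align*}
In statements about bit complexity, the model is given explicitly with rational entries, and $\ell$ is its encoding length.

\section{Moment-Preserving Value Iteration}\label{sec:algorithm}
\subsection{Weighted reductions}
A node at stage $t$ represents a path of length $t$. It stores a triple $(\Sigma,g,c)$. Here $\Sigma$ is the covariance, $\frac12\log g$ is the information collected so far, and $c>0$ is a weight. The root is $(\Sigma_0,1,1)$, and each child inherits the weight of its parent. For a list $S$ of nodes, let
\begin{align*}
\Phi_S(Q)&:=\sum_{i\in S}c_i\,g_i^k\det(I+Q\Sigma_i)^k,\\
\mass(S)&:=\sum_{i\in S}c_i.
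\end{align*}
The matrix $Q\succeq0$ represents the information that future measurements will carry about the current target state.

\begin{definition}\label{def:reduction}
Let $S$ be a list of nodes with a common stage and sensor state, and let $\theta\ge1$. A \emph{$(k,\theta)$-reduction} of $S$ is a sublist $S'$, with new positive weights, such that $\mass(S')\le\theta\mass(S)$ and
\[
\Phi_{S'}(Q)\ge\Phi_S(Q)\quad\text{for all }Q\succeq0.
\]
\end{definition}

\begin{thm}[Error bound]\label{thm:error}
Suppose that, after each expansion of the search tree, the list at each sensor state is replaced by a $(k,\theta)$-reduction. The best surviving path $\hat\sigma$ at stage $T$ satisfies
\[
J^*-J(\hat\sigma)\le T\,\frac{\log(\theta q)}{2k}.
\]
\end{thm}

Small reductions exist however ill-conditioned the covariances are.

\begin{thm}[Size of reductions]\label{thm:size}
Every list has each of the following:
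\begin{enumerate}
\item[(i)] a $(k,1)$-reduction with at most $N(n,k)$ nodes, where $N(n,k)\le(1+k/n)^{3n^2}$;
\item[(ii)] for $0<\epsilon<1$, a $(k,1+\epsilon)$-reduction with at most $C\,2^{nk}/\epsilon^2$ nodes, where $C$ is an absolute constant;
\item[(iii)] a $(1,8^n)$-reduction with at most $2^n$ nodes.
\end{enumerate}
\end{thm}

\subsection{The algorithm}
Algorithm \ref{alg:main} implements the first reduction. Its redundancy test asks whether a Gram matrix is singular, so it needs only Gaussian elimination.

\begin{algorithm}[htb]
\caption{Moment-preserving value iteration}\label{alg:main}
\begin{algorithmic}[1]
\footnotesize
\State $S_0(x_0)\gets\{(\Sigma_0,1,1)\}$; all other lists are empty
\For{$t=1,\ldots,T$}
 \ForAll{$x\in\mathcal X$, $(\Sigma,g,c)\in S_{t-1}(x)$, $u\in\mathcal U$}
  \State $x'\gets f(x,u)$
  \State Append $(\rho_{t,x'}(\Sigma),\,g\det(I+M(x')\Sigma),\,c)$ to $S_t(x')$
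  \State $G_{ij}\gets\bigl(g_ig_j\det(I+\Sigma_i\Sigma_j)\bigr)^k$ for $i,j\in S_t(x')$
  \If{$G$ is singular}
   \State Find $\alpha\ne0$ with $G\alpha=0$ and $\sum_i\alpha_i\ge0$
   \State $s\gets\min\{c_i/\alpha_i:\alpha_i>0\}$
   \State $c_i\gets c_i-s\alpha_i$ for all $i$; delete nodes of weight zero
  \EndIf
 \EndFor
\EndFor
\State \textbf{return} the path of a stage-$T$ node with the largest $g$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Performance]\label{thm:alg}
Algorithm \ref{alg:main} keeps at most $N=N(n,k)$ nodes per sensor state and has loss at most $T(\log q)/(2k)$. Given the matrices $M(x)$, it uses $O(T|\mathcal X|qN^4)$ arithmetic operations. In exact rational arithmetic, its running time is $N^{O(1)}\mathrm{poly}(\ell,T)$.
\end{thm}

\textit{Remark:} The pruning does not use $T$, so one run gives the guarantee at every horizon. The final lists also give the computable certificate $J^*\le\frac1{2k}\log\sum_ic_ig_i^k$.

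\section{Optimality}\label{sec:lower}
\subsection{The best possible pruning rule}
\begin{definition}
A \emph{causal pruning rule with budget $K$} expands the search tree one stage at a time and keeps at most $K$ nodes per sensor state. Its deterministic choice at stage $t$ may depend on the whole instance, except for the observation models at sensor states that cannot be reached within $t$ steps.
\end{definition}

Greedy search, beam search, RVI and the reductions above are all causal in this sense. The definition does not limit computation. For a given $q$, let
\[
\gamma(n,K):=\inf_{\text{rules}}\ \sup_{\text{instances}}\frac{J^*-J(\hat\sigma)}{T},
\]
where the rules have budget $K$ and the targets have dimension $n$.

\begin{thm}[Optimal pruning]\label{thm:pruning}
Fix $q\ge2$.
\begin{enumerate}
\item[(a)] $\gamma(n,K)<\infty$ if and only if $K\ge2^n$.
\item[(b)] If $(\log K)/n\to\infty$ and $(\log K)/n^2\to0$, then
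\[
\gamma(n,K)=(1+o(1))\,\frac{n\log2}{2\log_qK}.
\]
\item[(c)] For $n\ge2$ and $k\ge1$, the least $K$ for which $\gamma(n,K)\le(\log q)/(2k)$ satisfies
\[
q^{-1}(1+k/n)^{n^2/54}\le K\le(1+k/n)^{3n^2}.
\]
\end{enumerate}
The lower bounds in (b) and (c) already hold for static targets.
\end{thm}

A list of size $K$ can hold an exhaustive search of depth $\log_qK$. Part (b) says that, over that many steps, the best rule loses half a bit per target coordinate in the worst case.

The choice of objective matters once there is process noise.

\begin{prop}\label{prop:terminal}
For the terminal objective $\mathbb I(y_{T+1};z_{1:T})$, every causal rule with a finite budget has unbounded worst-case loss per step. This holds for a time-invariant target with $n=7$.
\end{prop}

A pruning guarantee for that objective must therefore involve further parameters of the model, as the bounds of \cite{ALDP} do.

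\subsection{The best possible algorithm}
The instances behind Theorem \ref{thm:pruning} have more than $K$ sensor states, and an algorithm that reads the future solves them easily. We next show that the same trade-off applies to arbitrary algorithms, even with few sensor states. We use the randomized form \cite{Chal} of a hypothesis from \cite{Dinur,MR}.

\begin{hyp*}[Randomized Gap-ETH]
There are $\delta,c_0>0$ such that no bounded-error randomized algorithm with running time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.
\end{hyp*}

Call a map $s\mapsto(n_s,k_s)$ a \emph{regime} if it is computable in time polynomial in $s$ and, for all large $s$,
\[
n_s\ge8,\qquad s\le E(n_s,k_s)\le2s.
\]
Examples are fixed $n$ with growing $k$, fixed $k$ with growing $n$, and $k=n$.

\begin{thm}[Optimal running time]\label{thm:time}
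Assume randomized Gap-ETH. There is a constant $c>0$ with the following property. In every regime, no randomized algorithm with running time $e^{cE(n,k)}\mathrm{poly}(\ell,T)$ achieves loss at most $T(\log q)/(2k)$ with probability $2/3$ on all instances.

This holds even if $q=2$, $|\mathcal X|\le2T+1$, and the target is time-invariant and stable. One may also require $W\succ0$, with the norms of $H$, $W^{\pm1}$ and $V^{\pm1}$ bounded by a polynomial in $nk$.
\end{thm}

Algorithm \ref{alg:main} achieves this loss in time $e^{O(E(n,k))}\mathrm{poly}(\ell,T)$. The two exponents match up to a constant factor in every regime.

\section{Application to Robot Teams}\label{sec:teams}
Treating $R$ robots as a single sensor makes the search exponential in $R$, a difficulty raised in \cite{ALDP}. Without process noise, Algorithm \ref{alg:main} avoids it.

\begin{cor}\label{cor:team}
Let $n$ be fixed and $W_t=0$ for all $t$. Suppose $R$ robots have separate finite motion models, at most $q$ controls each, and independent measurement noises. A joint plan with loss at most $\epsilon$ can be found deterministically in time polynomial in $R$, $T$, $\ell$ and $1/\epsilon$.
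\end{cor}

The computation can be distributed. The robots plan in turn, and each needs only the target model, its own sensor model, and one weighted list from its predecessor. A backward pass of one index per robot then selects the joint plan. Coordinate descent \cite{ALDP15} passes on a single plan. Passing a weighted list lets later robots choose among the plans of earlier ones.

\section{Conclusion}
For trajectory information in linear Gaussian models, preserving moments gives a pruning rule whose error and size are independent of conditioning. Its exponent is optimal up to a constant factor among causal rules and, under randomized Gap-ETH, among all algorithms. A spectral version attains the exact leading error of causal pruning when $n\ll\log K\ll n^2$. The leading constant when $\log K$ is of order $n^2$ remains open. We have not analyzed the additional error caused by discretizing a continuous sensor state space.

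\appendices
\section{Proof of Theorem \ref{thm:error}}
The following identity is a determinant form of the backward information filter \cite{FP}.

\begin{lemma}\label{lem:back}
For $Q,\Sigma\succeq0$,
\begin{multline*}
\det(I+M(x)\Sigma)\det(I+Q\rho_{t,x}(\Sigma))\\
=\det(I+QW_t)\det(I+Q'\Sigma),
\end{multline*}
where $Q'=M(x)+A_t^\top(I+QW_t)^{-1}QA_t\succeq0$.
\end{lemma}

\begin{IEEEproof}
Drop the indices and put $P=\Sigma(I+M\Sigma)^{-1}$. The matrix
\[
\tilde Q=(I+QW)^{-1}Q=Q^{\frac12}(I+Q^{\frac12}WQ^{\frac12})^{-1}Q^{\frac12}
\]
is positive semidefinite. By Sylvester's determinant identity,
\begin{multline*}
\det(I+QW+QAPA^\top)\\
=\det(I+QW)\det(I+A^\top\tilde QAP).
\end{multline*}
Finally, $(I+A^\top\tilde QAP)(I+M\Sigma)=I+Q'\Sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:error}]
Let $J_{x,\tau}(\Sigma)$ be the information collected by a continuation $\tau\in\mathcal U^{T-t}$ from $(x,\Sigma)$ at stage $t$. Applying Lemma \ref{lem:back} backward from $Q=0$ gives
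\[
e^{2J_{x,\tau}(\Sigma)}=a_{x,\tau}\det(I+Q_{x,\tau}\Sigma),
\]
where $a_{x,\tau}>0$ and $Q_{x,\tau}\succeq0$ do not depend on $\Sigma$. Consider
\begin{align*}
\Psi_t&=\sum_x\sum_{i\in S_t(x)}\ \sum_{\tau\in\mathcal U^{T-t}}c_ig_i^ke^{2kJ_{x,\tau}(\Sigma_i)}\\
&=\sum_x\sum_\tau a_{x,\tau}^k\,\Phi_{S_t(x)}(Q_{x,\tau}).
\end{align*}
The first expression shows that expansion leaves this sum unchanged. The second shows that a reduction cannot decrease it. Hence
\[
e^{2kJ^*}\le\Psi_0\le\Psi_T=\sum_ic_ig_i^k,
\]
where the last sum runs over all surviving nodes. The total mass grows by at most a factor $\theta q$ per stage. The right side is therefore at most $(\theta q)^Te^{2kJ(\hat\sigma)}$. Taking logarithms completes the proof.
\end{IEEEproof}

\section{Proofs of Theorems \ref{thm:size} and \ref{thm:alg} and Corollary \ref{cor:team}}
Let $\Lambda(\Sigma)$ be the $2^n\times2^n$ matrix indexed by subsets of $\{1,\ldots,n\}$. Its $(\mathcal I,\mathcal J)$ entry is the minor $\det\Sigma[\mathcal I,\mathcal J]$ if $|\mathcal I|=|\mathcal J|$, and zero otherwise. The empty minor is $1$.

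By the Cauchy--Binet formula, $\Lambda$ preserves products. It also preserves transposes, so $\Sigma\succeq0$ implies $\Lambda(\Sigma)\succeq0$. Expansion in principal minors gives $\det(I+Q\Sigma)=\tr(\Lambda(Q)\Lambda(\Sigma))$. Associate with node $i$ the positive semidefinite matrix $\psi_i=g_i^k\Lambda(\Sigma_i)^{\otimes k}$. With the trace inner product,
\begin{equation}\label{eq:lift}
\Phi_S(Q)=\Bigl\langle\Lambda(Q)^{\otimes k},\sum_{i\in S}c_i\psi_i\Bigr\rangle.
\end{equation}
The matrix $G$ in Algorithm \ref{alg:main} is the Gram matrix of the $\psi_i$.

\begin{lemma}[\cite{dCSHS}, extending \cite{BSS}]\label{lem:sparse}
Let $B_1,\ldots,B_m$ be positive semidefinite $D\times D$ matrices with sum $B$, and let $0<\epsilon<1$. There are $s_i\ge0$, of which $O(D/\epsilon^2)$ are nonzero, such that $B\preceq\sum_is_iB_i\preceq(1+\epsilon)B$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:size}]
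(i) The matrix $\Lambda(\Sigma)^{\otimes k}$ has $4^{nk}$ entries. Each is a polynomial of degree at most $nk$ in the $d$ free entries of $\Sigma$. Thus the $\psi_i$ span a space of dimension at most $N(n,k)$.

Suppose $\sum_i\alpha_i\psi_i=0$ with $\alpha\ne0$. Choose the sign so that $\sum_i\alpha_i\ge0$. Then some $\alpha_i$ is positive. The update in lines 9 and 10 of Algorithm \ref{alg:main} keeps all weights nonnegative and makes at least one zero. It preserves $\sum_ic_i\psi_i$, and hence $\Phi_S$ by \eqref{eq:lift}. It does not increase the mass. Repeat until the remaining $\psi_i$ are linearly independent.

It remains to estimate $N$. If $k\le n$, then $2^{k/n}\le1+k/n$, so $4^{nk}\le(1+k/n)^{2n^2}$. If $k\ge n$, then $d\le n^2$ gives
\[
N\le\binom{nk+n^2}{n^2}\le\bigl(e(1+k/n)\bigr)^{n^2}\le(1+k/n)^{3n^2}.
\]

(ii) Apply Lemma \ref{lem:sparse} to $B_i=c_i\diag(\psi_i,1)$, which has order $2^{nk}+1$, and use the weights $s_ic_i$. The first block gives $\sum_is_ic_i\psi_i\succeq\sum_ic_i\psi_i$. By \eqref{eq:lift}, $\Phi$ does not decrease at any $Q\succeq0$. The last diagonal entry gives the mass bound.

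(iii) Put $k=1$ and $D=2^n$. Write each $\psi_j$ as a sum of at most $D$ matrices $vv^\top$. Among all these vectors, choose a basis $v_1,\ldots,v_r$ of their span with maximal volume. By Cramer's rule, each $v$ has coordinates of absolute value at most one in this basis. The Cauchy--Schwarz inequality then gives $vv^\top\preceq D\sum_lv_lv_l^\top$.

Let $S'$ consist of the at most $D$ nodes that supplied the basis. For every $j$ we have $\psi_j\preceq D^2\sum_{i\in S'}\psi_i$. Giving each node of $S'$ the weight $D^2\mass(S)$ yields a $(1,D^3)$-reduction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:alg}]
Before each insertion, the $\psi_i$ in a list are independent. If the insertion creates a dependence, it is unique up to scale, and deleting a node with $\alpha_i\ne0$ restores independence. The lists therefore keep at most $N$ nodes. Since $\Phi$ and mass are additive, the insertions at one state together form a $(k,1)$-reduction. Theorem \ref{thm:error} gives the loss bound.

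There are at most $T|\mathcal X|qN$ insertions. Each takes $O(N(n^3+\log k))$ operations for the new Gram row and $O(N^3)$ for elimination. The second term dominates because $N\ge k$ and $N\ge d$.

For the bit bound, let $C$ be the prior covariance of $y_{1:t+1}$, partitioned into $y_{1:t}$ and $y_{t+1}$. For a path of length $t$, put $\mathbf M=\diag(M(x_1),\ldots,M(x_t))$. In the matrix
\[
\begin{pmatrix}I+\mathbf MC_{11}&\mathbf MC_{12}\\ C_{21}&C_{22}\end{pmatrix},
\]
the leading block has determinant $g$ and Schur complement $\Sigma$. Every nonzero entry of $g\Lambda(\Sigma)$ is thus a minor of this matrix. These entries have $\mathrm{poly}(\ell,T)$ bits over a denominator common to all paths. Consequently, all inner products $\langle\psi_i,\psi_j\rangle$ have $k\,\mathrm{poly}(\ell,T)$ bits over a common denominator.

The algorithm preserves $\Phi$ exactly. By Lemma \ref{lem:back}, the function $\Phi$ after an expansion is determined by the functions before it. Hence, at the end of each stage, each list has the same $\Phi$ as the unpruned list with unit weights. Evaluating at $Q=\Sigma_j$ gives
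\[
\sum_iG_{ji}c_i=\sum_{\text{paths to }x}\langle\psi_j,\psi_{\text{path}}\rangle.
\]
This nonsingular system has order at most $N$, and its right side has at most $q^T$ terms. Cramer's rule bounds the length of the weights by $N^{O(1)}\mathrm{poly}(\ell,T)$, with no compounding across stages. During a stage, the weights solve the same kind of system. Its right side is a sum of at most $|\mathcal X|qN$ inner products multiplied by weights from the previous stage. Their lengths obey a bound of the same form. Exact Gaussian elimination takes polynomial time, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:team}]
Without process noise, $y_t=F_ty_1$ with $F_t=A_{t-1}\cdots A_1$. The team's information is
\[
\frac12\log\det\Bigl(I+\Sigma_0\sum_{r=1}^R\sum_{t=1}^TF_t^\top M^r(x_t^r)F_t\Bigr).
\]
This is the information of one sensor that observes the static target $y_1$ and executes the $R$ paths consecutively. Its state is $(r,t,x)$ and its horizon is $RT$. Apply Theorem \ref{thm:alg} with $k=\lceil RT(\log q)/(2\epsilon)\rceil$. Then $N\le(nk+1)^d$ is polynomial for fixed $n$. When a robot finishes, all nodes have the same continuations, so their union may be reduced to one list before it is passed on.
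\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:pruning} and Proposition \ref{prop:terminal}}
The lower bounds use a motion model that we call a \emph{funnel}. It begins with a $q$-ary tree of depth $L=\lfloor\log_qK\rfloor+1$. The leaves carry $K+1$ labels, each used at least once. Every leaf leads to a single \emph{merge} state, which leads to an \emph{end} state. Only the leaves and the end state take measurements. The horizon is $T=L+2\le\log_qK+3$.

At the merge state, a rule with budget $K$ loses every path with some label. By causality, we may choose the observation model at the end state after seeing which label was lost.

\begin{lemma}\label{lem:funnel}
Let $p=\lfloor n/2\rfloor\ge1$. For every integer $j\ge1$,
\[
\gamma(n,K)\ge\frac{h_p(j)-2\log K}{2j(\log_qK+3)},
\]
even for static targets, where
\[
h_p(j)=\sum_{i=1}^p\sum_{l=0}^{j-1}\log\Bigl(1+\frac{p}{i+2l}\Bigr).
\]
\end{lemma}

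\begin{IEEEproof}
We work in $\mathbb R^{2p}$ and leave any remaining coordinate unobserved. Let $\Gamma$ be a $2p\times p$ standard Gaussian matrix with upper square block $\Gamma_1$. The orthonormal frame $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ is uniformly distributed and independent of $\Gamma^\top\Gamma$. Its upper block $U^{\rm up}$ satisfies
\[
\det(\Gamma_1^\top\Gamma_1)=\det(U^{\rm up})^2\det(\Gamma^\top\Gamma).
\]
By Gram--Schmidt orthogonalization, each Gaussian determinant is a product of independent chi-square variables. The degrees of freedom are $1,\ldots,p$ on the left and $p+1,\ldots,2p$ on the right. Since $\mathbb E(\chi_r^2)^j=\prod_{l<j}(r+2l)$, we obtain $\mathbb E\det(U^{\rm up})^{2j}=e^{-h_p(j)}$.

Now draw $K+1$ independent frames and sum over their at most $K^2$ pairs. By rotation invariance, there are frames $U_0,\ldots,U_K$ with
\begin{equation}\label{eq:frames}
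\det(U_a^\top U_b)^{2j}\le K^2e^{-h_p(j)}\quad(a\ne b).
\end{equation}

Take a static target with $\Sigma_0=I$. Give the leaves labeled $a$ the information matrix $sP_a$, where $P_a=U_aU_a^\top$ and $s>0$. Let $b$ be a label lost at the merge state, and give the end state the matrix $s(I-P_b)$. A path labeled $b$ collects $p\log(1+s)$. As $s\to\infty$, the amount by which a path labeled $a\ne b$ falls short tends to
\[
-\tfrac12\log\det(P_a+I-P_b)=-\tfrac12\log\det(U_a^\top U_b)^2.
\]
For the equality, factor $P_a+I-P_b=[U_a,U_b^\perp][U_a,U_b^\perp]^\top$, where $U_b^\perp$ completes $U_b$ to an orthogonal matrix. There are finitely many pairs $(a,b)$, so \eqref{eq:frames} shows that the supremum of the loss is at least $(h_p(j)-2\log K)/(2j)$. Divide by $T$. The claim is trivial if the numerator is negative.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pruning}]
(a) If $K\ge2^n$, Theorems \ref{thm:error} and \ref{thm:size}(iii) give $\gamma(n,K)\le\frac12\log(8^nq)$.

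For the converse it suffices to take $K=2^n-1$. Label a funnel by the subsets $\mathcal I\subseteq\{1,\ldots,n\}$, extend each leaf by one extra state, and let $\Sigma_0=I$. At a leaf labeled $\mathcal I$, measure one coordinate with precision $s^{(n-|\mathcal I|)/2}$. Then redraw the target by setting $A_L=0$ and $W_L=I$. It is static at all other times. At the extra state, measure the coordinates in $\mathcal I$ with precision $s$.

If label $\mathcal J$ is lost at the merge state, let the end state measure the coordinates outside $\mathcal J$ with precision $s$. Up to a term bounded in $s$, label $\mathcal I$ collects
\[
\Bigl(\frac{n-|\mathcal I|}{4}+\frac{n-|\mathcal J\setminus\mathcal I|}{2}\Bigr)\log s.
\]
This is smaller than the value for $\mathcal J$ by $\frac14|\mathcal I\triangle\mathcal J|\log s$. The loss tends to infinity while $T$ stays fixed.

(b) The hypotheses imply $n\to\infty$. Use Theorem \ref{thm:size}(ii) with $\epsilon=1/n$ and
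\[
k=\Bigl\lfloor\frac1n\log_2\frac{K}{Cn^2}\Bigr\rfloor=(1-o(1))\frac{\log_2K}{n}.
\]
Theorem \ref{thm:error} gives the upper bound.

For the lower bound, take $j=\lceil\sqrt{\log K}\rceil=o(n)$ in Lemma \ref{lem:funnel}. Then $(\log K)/j=o(n)$ and
\begin{align*}
\frac{h_p(j)}{j}&\ge p\int_0^1\log\Bigl(1+\frac1{x+(2j+1)/p}\Bigr)dx\\
&=(1-o(1))\,2p\log2.
\end{align*}
Since $2p=(1-o(1))n$ and $\log_qK\to\infty$, the bounds match.

(c) The upper bound is Theorem \ref{thm:alg}. For the lower bound, $\log(1+x)\ge x/(1+x)$ gives
\[
h_p(k)\ge\sum_{l=0}^{k-1}\frac{p^2}{2(p+l)}\ge\frac{p^2}{2}\log(1+k/p).
\]
If $\gamma(n,K)\le(\log q)/(2k)$, Lemma \ref{lem:funnel} with $j=k$ yields $h_p(k)\le3\log(qK)$. Now use $n/3\le p\le n$.
\end{IEEEproof}

\textit{Remark:} Placing several funnels in series and redrawing the target between them gives the same lower bounds per step over arbitrarily long horizons.

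\begin{IEEEproof}[Proof of Proposition \ref{prop:terminal}]
Let $y_t=(\vartheta,\xi_{t-2},\xi_{t-1},\xi_t)$, where the scalar $\vartheta$ and the vectors $\xi_t\in\mathbb R^2$ are independent standard Gaussians. Choose pairwise nonparallel unit vectors $e_0,\ldots,e_K$. In a funnel, a leaf labeled $a$ measures $e_a^\top\xi_L$. If label $b$ is lost, the end state measures $\vartheta+e_b^\top\xi_L$. Both measurements have precision $s$.

Since $y_{T+1}$ no longer contains $\xi_L$, the terminal information equals $\mathbb I(\vartheta;z_{1:T})$. For label $b$ it tends to infinity with $s$. For $a\ne b$ it stays bounded, because $e_b^\top\xi_L$ has positive variance given $e_a^\top\xi_L$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:time}}
We encode the errors of an assignment in a matrix $Y$. We then build a sensor whose information is essentially a constant plus $\log|\det(I-YY^\top)|$. Small singular values of $Y$ reduce this quantity, but large ones can increase it. The first lemma controls the large ones. It is in the spirit of the Euclidean section theorems of \cite{FLM}.

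\begin{lemma}\label{lem:spread}
There is an absolute constant $\eta\in(0,1)$ with the following property. Let $1\le D\le\max\{1,\eta^2p^2\}$, and let $Z_1,\ldots,Z_D$ be $p\times p$ matrices of independent uniform signs. With probability at least $3/4$, every matrix $Z(a)=\sum_ja_jZ_j$, $a\in\mathbb R^D$, satisfies:
\begin{enumerate}
\item[(i)] $p|a|/2\le\|Z(a)\|_F\le2p|a|$;
\item[(ii)] its $\lfloor\eta p\rfloor$ largest squared singular values sum to at most $\|Z(a)\|_F^2/4$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $p<1/\eta$, then $D=1$ and both claims are immediate. Otherwise $\sqrt D\le\eta p$. The map $a\mapsto Z(a)$ is a $p^2\times D$ sign matrix. Its singular values lie within $C\sqrt D+t$ of $p$ with probability at least $1-2e^{-t^2/C}$, for an absolute $C$ \cite[Thm.~4.6.1]{Ver}. Taking $t=p/4$ proves (i) with probability $7/8$ for small $\eta$.

Let $\mathcal F$ be the set of matrices of rank at most $\eta p$ and Frobenius norm at most one. A standard Gaussian $p\times p$ matrix $\Gamma$ has expected norm at most $2\sqrt p$, so
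\[
w(\mathcal F):=\mathbb E\sup_{F\in\mathcal F}\langle\Gamma,F\rangle\le2\sqrt\eta\,p.
\]
The sub-Gaussian Chevet inequality \cite[Thm.~8.7.1]{Ver} gives, for an absolute $C'$,
\begin{align*}
\mathbb E\sup_{|a|=1,\,F\in\mathcal F}\langle Z(a),F\rangle
&\le C'\bigl(\sqrt D+w(\mathcal F)\bigr)\\
&\le3C'\sqrt\eta\,p.
\end{align*}
For small $\eta$, Markov's inequality bounds this supremum by $p/4$ with probability $7/8$. The sum in (ii) is then at most $p^2|a|^2/16$. Together with (i), this proves (ii).
\end{IEEEproof}

\begin{lemma}\label{lem:gadget}
Let $Y(u)$ be a rational $p\times p$ matrix that is affine in $u\in\{0,1\}^L$, with $\|Y(u)\|_F^2\le p$ for all $u$. Let $k\ge1$. One can construct in polynomial time an instance with dimension $8p$, $q=2$, horizon $T=L+2$ and at most $2T+1$ sensor states, whose information depends only on the controls $u=(u_1,\ldots,u_L)$. For a constant $J_0$,
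\begin{align*}
J(u)&\ge J_0\quad\text{if }Y(u)=0,\\
J(u)&\le J_0+\frac1k-\sum_{\lambda_i\le1}\lambda_i^2+\sum_{\lambda_i>1}\lambda_i^2\quad\text{for all }u,
\end{align*}
where the $\lambda_i$ are the singular values of $Y(u)$. The target is time-invariant and stable, and the norms of $H$, $W^{\pm1}$ and $V^{\pm1}$ are polynomial in $Tpk$.
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} Write
\[
X(u)=\begin{pmatrix}0&Y(u)\\Y(u)^\top&0\end{pmatrix}=X_0+\sum_{i=1}^Lu_iX_i.
\]
Then $\|X_0\|\le\sqrt p$. Any sum of distinct $X_i$ with $i\ge1$ has the form $X(u')-X_0$, so its norm is at most $2\sqrt p$. For a small $\omega>0$, and with blocks of order $4p$, set
\[
A=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad W=\begin{pmatrix}\omega^2I&0\\0&I\end{pmatrix}.
\]
Let $\Sigma_0=I$ and $V=\omega^2I$. The second blocks of the $y_t$ are independent standard Gaussian vectors $\xi_t=(\alpha_t,\beta_t)\in\mathbb R^{2p}\times\mathbb R^{2p}$. The first block of $y_{t+1}$ is a copy of $\xi_t$ with independent noise of covariance $\omega^2I$.

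The sensor state records the time and the last control. Using the noisy copy wherever the previous $\xi$ is needed, the sensor measures
\begin{align*}
t=1:&\quad\beta_1,\\
t=i+1:&\quad(\alpha_{i+1}-\alpha_i,\ \beta_{i+1}-\beta_i-u_iX_i\alpha_i),\\
t=L+2:&\quad\beta_{L+1}+(I+X_0)\alpha_{L+1},
\end{align*}
where $1\le i\le L$. Zero rows can equalize the measurement dimensions without affecting $J$, and we omit them.

There are $\nu=4p(L+1)$ scalar measurements, as many as there are coordinates in $\xi=\xi_{1:L+1}$. Their vector $z$ equals $B\xi$ plus independent noise, where $B=B(u)$ is square. The coefficients of each noisy copy have norm at most $4\sqrt p$. With $\zeta=5\omega\sqrt p$ and $J_0=-\nu\log\omega$, we therefore have
\begin{gather}
BB^\top\preceq\operatorname{Cov}z\preceq BB^\top+\zeta^2I,\label{eq:cov}\\
J(u)=J_0+\tfrac12\log\det\operatorname{Cov}z.\notag
\end{gather}

\emph{Factorization.} Let $P_2$ map $\xi$ to $\alpha_1$ followed by the noiseless measurements at times $1,\ldots,L+1$. It is block lower triangular with identity diagonal blocks. Each nonzero block of its inverse has the form $\left(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right)$, where $X$ is a partial sum of the $u_iX_i$. Hence $\|P_2^{-1}\|\le3T\sqrt p$.

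The last noiseless measurement equals $(I+X(u))\alpha_1$ plus a linear function of the earlier ones, whose norm is at most $9Tp$. Listing that measurement first gives
\[
B=P_1\Delta P_2,\qquad\Delta=\diag(I+X(u),I).
\]
Both $P_1$ and $P_2$ have determinant one and inverses of norm at most $10Tp$. If $Y(u)=0$, then $|\det B|=1$, and \eqref{eq:cov} proves the lower bound.

\emph{Upper bound.} We have
\begin{align*}
\det(BB^\top+\zeta^2I)&=\det\begin{pmatrix}\zeta I&B\\-B^\top&\zeta I\end{pmatrix}\\
&=\det\begin{pmatrix}\zeta P_1^{-1}P_1^{-\top}&\Delta\\-\Delta^\top&\zeta P_2^{-\top}P_2^{-1}\end{pmatrix}.
\end{align*}
The diagonal blocks of the last matrix have norm at most $\epsilon=\zeta(10Tp)^2$. By Weyl's singular value inequality, its determinant is at most $\prod_i(s_i(\Delta)+\epsilon)^2$. The singular values $s_i(\Delta)$ consist of the numbers $|1\pm\lambda_i|$ and $\nu-2p$ ones. For $\epsilon\le1$,
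\[
(|1-\lambda|+\epsilon)(1+\lambda+\epsilon)\le
\begin{cases}e^{3\epsilon-\lambda^2},&0\le\lambda\le1,\\ e^{3\epsilon+\lambda^2},&\lambda>1.\end{cases}
\]
Indeed, the product is $(1+\epsilon)^2-\lambda^2$ in the first case and at most $\lambda^2(1+\epsilon)^2$ in the second. Taking logarithms gives the claimed bound with $2\nu\epsilon$ in place of $1/k$. Choose $\omega$ to be the largest power of two for which $2\nu\epsilon\le1/k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:time}]
Let $c_2\in(0,1)$ be a constant fixed below. Given a formula with $m$ clauses, take $(n,k)=(n_s,k_s)$ with $s=\lceil m/c_2\rceil$. For large $m$,
\begin{equation}\label{eq:mE}
m\le c_2E(n,k)\le4m.
\end{equation}
In particular, $n$ and $\log k$ are $O(m)$. Put $p=\lfloor n/8\rfloor\ge n/16$.

\emph{Encoding.} Repeat literals so that each clause has three, and give each clause two new slack bits. Let $u$ consist of the variables that occur and the slack bits. It has length $L\le5m$. Define the residual of a clause as the sum of its literals and slack bits, minus three. Residuals are affine in $u$ and lie in $\{-3,\ldots,2\}$. A satisfying assignment extends to a $u$ with all residuals zero. A violated clause has a nonzero residual for every choice of slack bits.

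Set $D_0=\max\{1,\lfloor\eta^2p^2\rfloor\}$, $b=\lceil m/D_0\rceil$ and $D=\lceil m/b\rceil$. Then $D\le D_0$ and $D\le2m/b$. Divide the residuals into $D$ groups of size at most $b$, and encode group $j$ by the integer
\[
a_j(u)=\sum_{l=0}^{b-1}4^l\,r_{j,l}(u),
\]
where missing residuals are zero. We have $|a_j|<4^b$. Moreover, $a_j=0$ only if the whole group vanishes, since the lowest nonzero residual is not divisible by four.

Draw the matrices of Lemma \ref{lem:spread}, and reject the formula if its property (i) fails. That property can be tested in polynomial time. Let $\tau$ be the largest power of two with $4\tau^2p^2D\,16^b\le\eta p$, and put $Y(u)=\tau Z(a(u))$. Then $\|Y(u)\|_F^2\le\eta p$ for every $u$. Build the instance of Lemma \ref{lem:gadget}, adding unobserved white-noise coordinates to reach dimension $n$. Its encoding length is polynomial in $m$, and $T\le7m\le7nk$.

\emph{The gap.} Suppose the formula is satisfiable and both properties in Lemma \ref{lem:spread} hold. Then $J^*\ge J_0$. At most $\lfloor\eta p\rfloor$ singular values of $Y(u)$ exceed one. By property (ii), they account for at most a quarter of $\|Y(u)\|_F^2$. Lemma \ref{lem:gadget} gives
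\begin{equation}\label{eq:loss}
J^*-J(u)\ge\tfrac12\|Y(u)\|_F^2-1/k.
\end{equation}
If $u$ violates at least $\delta m$ clauses, then $|a(u)|^2\ge\delta m/b\ge\delta D/2$. By property (i) and the choice of $\tau$,
\[
\tfrac12\|Y(u)\|_F^2\ge\frac{\delta\eta p}{256}\,16^{-b}\ge c_1n\,e^{-C_1m/n^2}.
\]
The last step uses $b\le1+2m/(\eta^2p^2)$. The constants $c_1,C_1>0$ depend only on $\delta$ and $\eta$.

Choose $c_2\le\min\{c_1/4,\,1/(2C_1)\}$. We use \eqref{eq:mE} and the inequality $\sqrt{1+x}\log(1+x)\le x$ for $x\ge0$ to obtain
\begin{align*}
\frac{4m}{k}e^{C_1m/n^2}
&\le\frac{4c_2n^2}{k}\sqrt{1+k/n}\,\log(1+k/n)\\
&\le c_1n.
\end{align*}
By \eqref{eq:loss}, such a $u$ has loss at least $(4m-1)/k\ge3m/k$. This exceeds $T(\log2)/(2k)$, because $T\le7m$.

\emph{Conclusion.} Run the assumed planner, and accept if its output violates fewer than $\delta m$ clauses. A negative instance is never accepted. A satisfiable formula is accepted with probability at least $\frac34\cdot\frac23=\frac12$, which two independent repetitions raise to $3/4$. By \eqref{eq:mE}, the running time is $e^{4cm/c_2}\mathrm{poly}(m)$. For $c<c_0c_2(\log2)/4$, this contradicts randomized Gap-ETH.
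\end{IEEEproof}

\end{document}
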